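# Parameter-Free Variance Reduction Reaches the Statistical Rate on Tame, Coercive NC-SC and NC-PL Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variance-reduced methods for stochastic minimax optimization, such as AdaFM, aim at the worst-case optimal sample complexity $O(\epsilon^{-3})$. We show that much more is possible in the nonconvex-strongly-concave (NC-SC) and unconstrained nonconvex-Polyak-Łojasiewicz (NC-PL) settings. Under mean-squared smoothness and bounded variance, a parameter-free method finds an $\epsilon$-stationary point with $O((1+\ell(\epsilon))\epsilon^{-2})$ samples. Here $\ell(\epsilon)$ measures the near-critical values of the primal function. It is always $O(1/\epsilon)$, and the dependence on it is optimal.

If the primal function has bounded sublevel sets, then $\ell$ is bounded for every tame (real-analytic or definable) problem, however degenerate its stationary points are. The complexity is then $O(\epsilon^{-2})$, the order needed to estimate a single gradient, with a constant that depends on the geometry of the problem.

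For smooth samples and bounded noise, we also give a parameter-free single-loop method whose momentum follows a Riccati recursion. On the same tame problems, the sum of its squared stationarity residuals over $T$ iterations is polylogarithmic in $T$ with high probability. For AdaFM with its default constants, the expected sum can be $\Omega(T^{1/3})$.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y)=\mathbb E_\xi[f(x,y;\xi)],\tag{1}$$

where $\mathcal Y\subset\mathbb R^{d_2}$ is closed and convex, and $f$ is smooth but need not be convex in $x$. The primal function is $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$.

Variance reduction (VR) finds an $\epsilon$-stationary point of NC-SC and NC-PL problems with $O(\epsilon^{-3})$ samples, provided that several hyperparameters are tuned. The authors of AdaFM (Anonymous) ask whether an adaptive VR method can attain the optimal rate without tuning. They fix the momentum parameter at $t^{-2/3}$ and state a bound of order close to $T^{1/3}$ on the sum of squared gradient norms.

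That target comes from the worst-case lower bound of Arjevani et al. (2023), which uses a different function, in a larger dimension, for each accuracy. An adaptive method is run on one given problem, and a momentum schedule designed for the worst case imposes the worst-case rate even when that problem is easy. Section 5 proves this for AdaFM. The statistical limit is $T^{-1/2}$, and the guarantees known to us that reach it need convexity, nondegenerate solutions, or an inequality that makes every stationary point globally optimal. We therefore ask:

*Can a parameter-free method reach the rate $T^{-1/2}$ on nonconvex minimax problems with many degenerate stationary points, and still keep the rate $T^{-1/3}$ in the worst case?*

The answer is yes, for two reasons. A VR estimator pays for the distance that the iterates travel: a path of length $\ell$ can be followed at accuracy $\epsilon$ with about $\ell\epsilon^{-2}$ samples. A descent path can be long only if $\Phi$ has many near-critical values, and quantitative forms of Sard's theorem exclude this for regular functions. Our contributions are as follows.

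- **All iterates.** We introduce Riccati Filtered Momentum (RicFM), a single-loop method that needs neither problem constants nor a horizon. For smooth samples and bounded noise, Theorem 1 bounds its cumulative squared residual in terms of the near-critical values of $\Phi$. The bound is always $\widetilde O(T^{(1+\delta)/3})$, for any chosen $\delta>0$.
- **Exact sample complexity.** Under second-moment assumptions, a parameter-free restarted method needs $O((1+\ell(\epsilon))\epsilon^{-2})$ samples, with no logarithm and no $\delta$ (Theorem 2). Known lower bounds imply that the dependence on $\ell$ and $\epsilon$ is optimal (Theorem 3).
- **Tame and smooth problems.** Suppose that $\Phi$ has bounded sublevel sets. On tame problems the two bounds become $\operatorname{polylog}T$ and $O(\epsilon^{-2})$. On unconstrained $C^\infty$ problems they become $T^{o(1)}$ and $\epsilon^{-2-o(1)}$ (Corollary 1). The algorithms are not told which case holds.

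To our knowledge, these consequences are new even for stochastic minimization, which is the case $\mathcal Y=\{0\}$.

## 2 Related Work

**Stochastic Minimax Optimization.** Lin et al. (2020) and Nouiehed et al. (2019) analyzed descent-ascent methods for NC-SC and NC-PL problems. Luo et al. (2020) obtained $O(\epsilon^{-3})$ with VR. Zhang et al. (2026) and Song & Xu (2026) give lower bounds with explicit condition numbers. This line of work concerns the worst case. We improve the exponent of $\epsilon$ and do not optimize the condition number.

**VR Techniques.** Our estimators are those of STORM (Cutkosky & Orabona, 2019) and SPIDER (Fang et al., 2018). Algorithm 2 also takes its normalized steps from SPIDER. The rate $T^{-1/2}$ for the gradient norm is known for strongly convex problems (Li et al., 2022) and, up to logarithms, for convex ones (Foster et al., 2019). The closest result is that of Fatkhullin et al. (2022), who accelerate VR under a global Kurdyka-Łojasiewicz inequality with known parameters. That inequality excludes saddles and suboptimal local minima, both of which we allow.

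**Parameter-Free Algorithms.** STORM+ (Levy et al., 2021) and Ada-STORM (Jiang et al., 2024) treat minimization. NeAda (Yang et al., 2022), TiAda (Li et al., 2023), AdaFM and arXiv:2612.34249 develop adaptive minimax methods. As in NeAda, Algorithm 2 moves $x$ only when the dual residual is small. Attia & Koren (2024) remove tuning by searching over guesses and validating the outputs. We use a knockout form of that idea.

**Tame Geometry.** Bounded gradient trajectories have finite length for analytic functions (Łojasiewicz, 1984) and for definable functions (Kurdyka, 1998). Our quantity $\ell$ is a truncation of the talweg integral studied by Bolte et al. (2010). Lemma 2 is Kurdyka's argument, and the $C^k$ estimate is Yomdin's (1983). Stochastic gradient descent has been analyzed under local Łojasiewicz inequalities by Tadić (2015) and Qiu et al. (2024), with rates that deteriorate with the exponent. Adding an error budget to the Lyapunov function is a familiar device in that literature. In RicFM, this budget is the learning rate itself, up to scaling.

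## 3 The Proposed Algorithms

Write $z=(x,y)$, and let $g=(v,w)$ be an estimate of $\nabla f(z)$. Define

$$s=\mathcal P_{\mathcal Y}(y+w)-y,\qquad p=\langle w,s\rangle^{1/2},\qquad e=g-\nabla f(z).$$

Without constraints, $s=w$ and $p=\|w\|$.

### 3.1 Riccati Filtered Momentum

RicFM uses the updates

$$x_{t+1}=x_t-\frac{\sqrt{\beta_t}}{\lambda^2}\,v_t,\qquad y_{t+1}=y_t+\frac{\sqrt{\beta_t}}{\lambda}\,s_t,\tag{2}$$

$$\beta_{t+1}=\min\Big\{1,\ \beta_t-\tfrac12\beta_t^2+\|z_{t+1}-z_t\|^2\Big\},\tag{3}$$

$$g_{t+1}=\nabla f(z_{t+1};\xi_{t+1})+(1-\beta_{t+1})\big(g_t-\nabla f(z_t;\xi_{t+1})\big).\tag{4}$$

**Algorithm 1** (RicFM). *Input:* $z_1$ and $\delta>0$. Set $r=5+5/\delta$ and $\lambda=2$.

1. Start a run at $z_1$. Set $t=1$ and $\beta_1=\lambda^{-2}$, and let $g_1$ be the mean of $\lambda^2$ fresh stochastic gradients.
2. If $\sum_{i\le t}(\|v_i\|^2+\|s_i\|^2+\beta_i)>\lambda^r$, double $\lambda$ and go to step 1.
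3. Apply (2)-(4), increase $t$, and go to step 2.

The error dynamics motivate these choices. Movement adds variance of order $\|z_{t+1}-z_t\|^2$ to the estimator, and averaging removes a fraction of order $\beta_t$. Recursion (3) imitates the Riccati equation of a Kalman filter, so that $\beta_t$ tracks this variance. The learning rates are proportional to the tracked standard deviation.

Near a stationary point, $\beta_t$ decays like $1/t$. When the iterates leave a saddle, $\beta_t$ and the learning rates grow again, which AdaGrad-type rates cannot do. Step 2 raises $\lambda$ when it is too small for the unknown constants.

### 3.2 A Restarted Method

The second method returns one selected point. In exchange, it tolerates heavier noise and loses no logarithms.

**Algorithm 2.** *Input:* $z_1$ and a sample budget $T$.

*Trial$(\lambda,n,u)$.* Put $\tau=\lambda/\sqrt n$. Starting from $z_1$, run $u$ blocks of $n$ steps. At the start of each block, set $g$ to the mean of $n$ fresh stochastic gradients. Within a block, use (4) with $\beta=0$. Each step is one of the following:

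- If $p>\tau$, replace $y$ by $y+s/(np)$.
- Otherwise, if $\|v\|>\lambda\tau$, replace $x$ by $x-v/(n\|v\|)$.
- Otherwise, rest.

The trial succeeds if at least half of its steps are rests. It then returns the point of a uniformly random rest.

*Search$(\lambda,B)$.* At level $i=0,1,\dots$, run Trial$(\lambda,4^i,u)$ for $u=1,2,4,\dots$ until one succeeds. Stop once $B$ samples have been used. Return the most recently returned point, or $z_1$ if there is none.

*Selection.* Let $B_j=\lfloor T/2^{j+1}\rfloor$, and let $J$ be the last index with $B_J\ge1$. For $1\le j\le J$, candidate $j$ is the output of Search$(2^j,B_j)$. Candidate $J$ is the first champion. For $j=J-1,\dots,1$, estimate $\|(v,s)\|$ at the champion and at candidate $j$ from $B_j$ fresh samples, and keep the point with the smaller estimate. Output the last champion.

## 4 Theoretical Analysis

We measure stationarity by

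$$\rho(z)=\big\|\big(\nabla_xf(z),\ \mathcal P_{\mathcal Y}(y+\nabla_yf(z))-y\big)\big\|.$$

Without constraints, this is $\|\nabla f(z)\|$. By Lemma 1, it also bounds $\|\nabla\Phi(x)\|$ up to a constant. Samples are independent, and stochastic gradients are unbiased.

**Assumption 1** (Smoothness). $\|\nabla f(z;\xi)-\nabla f(z';\xi)\|\le L\|z-z'\|$ for all $z,z',\xi$.

**Assumption 2** (Bounded Noise). $\|\nabla f(z;\xi)-\nabla f(z)\|\le\sigma$ for all $z,\xi$.

These assumptions hold *in mean square* if the squared inequalities hold in expectation over $\xi$.

**Assumption 3** (Finite Gap). The maximum defining $\Phi$ is attained, and $\Phi$ is bounded below. We normalize $\inf\Phi=0$.

**Assumption 4** (NC-SC or NC-PL). For some $\mu>0$, either $f(x,\cdot)$ is $\mu$-strongly concave for every $x$, or $\mathcal Y=\mathbb R^{d_2}$ and $\|\nabla_yf\|^2\ge2\mu(\Phi-f)$ everywhere.

**Remark 1.** Unlike the analysis of AdaFM, ours assumes neither bounded gradients nor an upper bound on $\Phi$. We treat the PL case only without a dual constraint.

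Put $h=\Phi-f$, $V=\Phi+h$ and $\Delta=V(z_1)+1$. The smallest slopes at and near the level $c$ are

$$m(c)=\inf_{\Phi(x)=c}\|\nabla\Phi(x)\|,\qquad m^+(c)=\inf_{\Phi(x)\le\Delta}\big(\|\nabla\Phi(x)\|+|\Phi(x)-c|\big),$$

with $\inf\emptyset=\infty$. The function $m$ is measurable because each set $\{m<\alpha\}$ is $\sigma$-compact, and $m^+$ is Lipschitz. Define

$$\ell(\epsilon)=\int_0^{\Phi(x_1)}\frac{dc}{\max\{m(c),\epsilon\}},\qquad \ell^+(\epsilon)=\int_0^{\Delta}\frac{dc}{\max\{m^+(c),\epsilon\}}.$$

The gradient flow of $\Phi$ from $x_1$ travels at most $\ell(\epsilon)$ before its gradient norm falls to $\epsilon$. For every problem,

$$\ell(\epsilon)\le\ell^+(\epsilon)\le\Delta/\epsilon.\tag{5}$$

### 4.1 Analysis of the NC-SC and NC-PL Settings

We count each sample as one iteration of Algorithm 1, including the samples in step 1. Let $z^{(t)}$ be the newest point at which the $t$-th sample is evaluated, and set

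$$R(T)=1+\inf_{\epsilon>0}\{\ell^+(\epsilon)+T\epsilon^2\}.$$

**Theorem 1** (All Iterates). *Under Assumptions 1-4, let $T\ge1$, $\gamma\in(0,1)$ and $\Gamma=\log(2T/\gamma)$. With probability at least $1-\gamma$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\rho(z^{(t)})^2\le C\,\Gamma\big(\Gamma^{r/2}+R(T)^{1+\delta}\big).$$

*For fixed $\delta$, the constant $C$ is polynomial in $L,\sigma,1/\mu,\Delta$ and independent of the dimensions.*

The proof shows that $V(z_t)+\lambda\sqrt{\beta_t}/4$ decreases at every step once $\lambda$ is large enough. Different steps therefore sweep disjoint intervals of levels, and step $t$ uses up a share of order $\beta_t/\lambda$ of the integral $\ell^+$. Recursion (3) converts the resulting bound on $\sum\beta_t$ into a bound on the residuals.

**Theorem 2** (Sample Complexity). *Let Assumptions 1-2 hold in mean square, together with Assumptions 3-4. For every $\epsilon\in(0,1]$, the output $\hat z$ of Algorithm 2 satisfies $\mathbb E\rho(\hat z)\le\epsilon$ whenever*

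$$T\ge C\,\frac{1+\ell(\epsilon)}{\epsilon^2}.$$

*The constant $C$ is polynomial in $L,\sigma,1/\mu,\Delta$ and independent of the dimensions.*

**Remark 2.** By (5), $R(T)=O(T^{1/3})$ for every problem. Theorem 1 thus recovers, with high probability, the near-optimal rate sought for AdaFM. Theorem 2 gives $O(\epsilon^{-3})$ exactly.

### 4.2 Tame and Smooth Problems

We call problem (1) *tame* if $f$ and $\mathcal Y$ are definable in an o-minimal structure on the real field (van den Dries, 1998), or if $f$ is real-analytic and $\mathcal Y$ is semialgebraic. Definable functions include all piecewise expressions built from finitely many polynomials, exponentials and logarithms. The condition concerns the mean $f$, not the individual samples.

**Corollary 1.** *In the setting of Theorem 1 or 2, respectively, suppose that $S=\{x:\Phi(x)\le\Delta\}$ is bounded.*

*(a) If the problem is tame, then $\ell(\epsilon)=O(1)$ and $\ell^+(\epsilon)=O(\log(1/\epsilon))$. The bound of Theorem 1 is polylogarithmic in $T/\gamma$, and Algorithm 2 needs $O(\epsilon^{-2})$ samples. The bounds on $\ell$ and $\ell^+$ are uniform over a definable family in which $\Delta$ is bounded and the sets $S$ lie in one ball.*

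*(b) If $\mathcal Y=\mathbb R^{d_2}$ and $f\in C^k$ with $k\ge2$, put $d=d_1+d_2$. Then $R(T)=O(T^{d/(2k+d)})$, and Algorithm 2 needs $O(\epsilon^{-2-d/k})$ samples. For $f\in C^\infty$, these bounds are $T^{o(1)}$ and $\epsilon^{-2-o(1)}$.*

*(c) If the critical values of $\Phi$ have Lebesgue measure zero, Algorithm 2 needs $o(\epsilon^{-3})$ samples.*

**Remark 3.** No Łojasiewicz exponent enters these rates. The constants in (a) and (b) can be exponential in the dimension, although (5) always remains valid. Some classes give dimension-free constants. For example, if $\Phi\le D\|\nabla\Phi\|$ on $S$ with $D\ge1$, then $m^+(c)\ge c/D$, and so $\ell^+(\epsilon)\le D(1+\log(\Delta/\epsilon))$ for $\epsilon\le1$.

### 4.3 Lower Bounds

The next theorem follows directly from known results. It concerns randomized algorithms that evaluate each sample at no more than two points, chosen before the sample is drawn.

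**Theorem 3.** *There is an absolute $c>0$ such that, for $\epsilon\le c$, guaranteeing $\mathbb E\rho(\hat z)\le\epsilon$ requires:*

*(a) $c\epsilon^{-2}$ samples on quadratic problems with $d_1=d_2=1$ that satisfy Assumptions 1-4;*

*(b) $c\ell_0\epsilon^{-2}$ samples, for each $\ell_0\in[1,1/\epsilon]$, on the problems of Theorem 2 with $L=\sigma=\mu=1$, $\Delta\le2$, $\ell(\epsilon)\le\ell_0$ and unrestricted dimension;*

*(c) $c\ell_0\epsilon^{-3}$ samples in the setting of (b) if only the mean gradient is required to be Lipschitz.*

Part (c) shows that bounded $\ell$ alone does not give the statistical rate. The mean-squared smoothness that VR exploits cannot simply be dropped.

## 5 A Test Function

We report no numerical experiments. The following example shows that the improvement cannot be obtained by a sharper analysis of AdaFM. Let

$$f(x,y;\xi)=\frac{2x^2}{1+x^2}-\frac{y^2}{2}+\xi y,\qquad \mathcal Y=[-1,1],\qquad z_1=0,$$

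where $\xi$ is a uniform random sign. This problem satisfies the NC-SC assumptions of the AdaFM paper and those of Corollary 1(a).

**Proposition 1.** *On this problem, AdaFM with learning-rate constants equal to one and any $\delta\in(0,1/3)$ has $\mathbb E\rho(z_t)=\Omega(t^{-1/3})$. Hence $\sum_{t\le T}\mathbb E\rho(z_t)^2=\Omega(T^{1/3})$.*

## 6 Conclusion

For NC-SC and NC-PL problems, the cost of VR is controlled by the near-critical values of the primal function, and parameter-free methods can adapt to them. On tame problems with bounded primal sublevel sets, this lowers the sample complexity from $\epsilon^{-3}$ to the statistical limit $\epsilon^{-2}$. We have not determined the best dependence on the condition number or the best power of the logarithm in Theorem 1. Our proofs do not cover merely concave dual problems.

## A Useful Lemmas

The symbol $\lesssim$ hides absolute constants. Either form of Assumption 1 implies that $\nabla f$ is $L$-Lipschitz.

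We use three standard consequences of this and Assumptions 3-4 (Lin et al., 2020, Lemma 4.3; Nouiehed et al., 2019, Lemma A.5; Karimi et al., 2016, Theorem 2):

- $\nabla\Phi$ is $(L+L^2/\mu)$-Lipschitz.
- $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$.
- $h(x,y)\ge\frac\mu2\|y-y^*\|^2$ for a maximizer $y^*$ nearest to $y$.

**Lemma 1.** *There is $K\ge\max\{\Delta,6(L+\sigma)\}$, polynomial in $L,\sigma,1/\mu,\Delta$, such that $\nabla\Phi$, $\nabla V$ and $\rho$ are $K$-Lipschitz and, for all $z$ and $g$,*

$$\|s\|\le p,\qquad\big|\rho(z)-\|(v,s)\|\big|\le\|e\|,\tag{6}$$

$$\|\nabla_xh\|\le K\sqrt h,\qquad\rho\le K\sqrt V,\qquad\|\nabla\Phi\|\le K\rho,\tag{7}$$

$$\max\big\{\sqrt h,\ \|\nabla\Phi-v\|,\ \|\nabla_xV-v\|\big\}\le K(p+\|e\|).\tag{8}$$

*Proof.* The Lipschitz claims and the second part of (6) follow from the facts above and the nonexpansiveness of projections. The projection also satisfies

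$$\langle w-s,\ y'-y-s\rangle\le0\qquad(y'\in\mathcal Y).\tag{9}$$

Taking $y'=y$ gives $\|s\|\le p$.

Put $b=y^*-y$. Then $\|\nabla_xh\|\le L\|b\|\le L\sqrt{2h/\mu}$. In the PL case, $h\le(p+\|e\|)^2/(2\mu)$. In the strongly concave case, (9) with $y'=y^*$ gives $\langle w,b\rangle\le p^2+p\|b\|$, so

$$h\le\langle\nabla_yf,b\rangle-\tfrac\mu2\|b\|^2\le p^2+(p+\|e\|)^2/(2\mu).$$

Since $\nabla\Phi=\nabla_xf+\nabla_xh$ and $\nabla_xV=\nabla_xf+2\nabla_xh$, this proves (8).

Now take $g=\nabla f(z)$. Moving $y$ by $s/(1+L)$ shows that $h\ge\|s\|^2/(2+2L)$. Also $\|\nabla\Phi\|^2\le2(L+L^2/\mu)\Phi$. Together with the bound on $\nabla_xh$, these give $\rho\le K\sqrt V$.

In the PL case, $\|\nabla\Phi\|\le K\rho$ follows from (8) because $p=\|s\|$. In the strongly concave case, put $w^*=\nabla_yf(x,y^*)$. Optimality gives $\langle w^*,b-s\rangle\ge0$. Combining this with (9) yields

$$\mu\|b\|^2\le\langle w-w^*,b\rangle\le(1+L)\|b\|\|s\|.$$

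Hence $\|\nabla_xh\|\le L(1+L)\|s\|/\mu$, which completes (7). ∎

**Lemma 2** (after Kurdyka, 1998). *Let $(F_a,S_a)$ be a definable family, where each $S_a$ is a compact subset of one fixed ball in $\mathbb R^d$ and $F_a$ is $C^1$ near $S_a$. Put*

$$m_a(c)=\min\{\|\nabla F_a(x)\|:x\in S_a,\ F_a(x)=c\}.$$

*There is $M$ such that, for all $a$ and $\alpha>0$, we have $\int dc/m_a(c)\le M$, and $\{m_a\le\alpha\}$ is covered by $M$ intervals of length at most $M\alpha$.*

*Proof.* By definable choice, select a minimizer $\chi_a(c)$ definably in $(a,c)$. By the monotonicity theorem and uniform finiteness, $F_a(S_a)$ splits into a bounded number of points and open intervals on which $\chi_a$ is $C^1$ with monotone coordinates. The total length of these arcs is therefore bounded uniformly in $a$.

Differentiating $F_a(\chi_a(c))=c$ gives $1/m_a(c)\le\|\chi_a'(c)\|$, which bounds the integral. The set $\{m_a\le\alpha\}$ has measure at most $\alpha\int dc/m_a$. By uniform finiteness, it has a bounded number of components. ∎

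## B Analysis of Theorem 1

We give each run its own sample sequence and regard it as continuing forever, without the test in step 2. The index $t$ is local to a run.

### B.1 Intermediate Lemmas of Theorem 1

**Lemma 3.** *Let $\Lambda=2K\sqrt{\log(2T^3/\gamma)}$. With probability at least $1-\gamma$, we have $\|e_t\|\le\Lambda\sqrt{\beta_t}$ for all $t\le T$ in each of the first $T$ runs.*

*Proof.* We first recall an inequality of Pinelis (1994). If $\mathbb E\zeta=0$ and $\|\zeta\|\le b$, then for every fixed vector $a$,

$$\mathbb E\cosh\|a+\zeta\|\le(e^b-b)\cosh\|a\|\le e^{b^2}\cosh\|a\|.\tag{10}$$

It follows from Taylor's formula, since the Hessian of $\cosh\|\cdot\|$ has norm $\cosh\|\cdot\|$.

Write $\beta=\beta_t$, $\beta'=\beta_{t+1}$ and $D=\|z_{t+1}-z_t\|^2$. These quantities are known before $\xi_{t+1}$ is drawn. By (4),

$$e_{t+1}=(1-\beta')e_t+\zeta,\qquad\|\zeta\|\le\sigma\beta'+2L(1-\beta')\sqrt D,$$

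where $\zeta$ has conditional mean zero. Put $\theta=(1-\beta')\sqrt{\beta/\beta'}$. We claim that

$$0\le\theta\le1,\qquad\|\zeta\|^2\le K^2\beta'(1-\theta).\tag{11}$$

This is clear if $\beta'=1$. Otherwise $\beta'=\beta-\beta^2/2+D\ge\beta/2$ and $D\le1$. Then

$$\beta'(1-\theta^2)=D-\beta^2/2+\beta\beta'(2-\beta')\ge D+\beta^2/4,$$

while $\beta'^2\le2\beta^2+2D$. Thus $\|\zeta\|^2\le(16\sigma^2+8L^2)\beta'(1-\theta^2)$, and (11) follows.

Let $\omega^2=\log(2T^3/\gamma)$ and $X_t=\cosh\big(\omega\|e_t\|/(K\sqrt{\beta_t})\big)$. By (10), (11) and the convexity of $\log\cosh$,

$$\mathbb E[X_{t+1}\mid\text{past}]\le X_t^\theta\,e^{\omega^2(1-\theta)}\le X_t+e^{\omega^2}.$$

Applying (10) to each sample of the initial batch gives $\mathbb EX_1\le e^{\omega^2}$. Hence $\mathbb EX_t\le Te^{\omega^2}$ for $t\le T$.

By Markov's inequality and a union bound, all $T^2$ variables are at most $T^3e^{\omega^2}/\gamma=e^{2\omega^2}/2$ with probability at least $1-\gamma$. The bound $\cosh b\ge e^b/2$ completes the proof. ∎

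For the rest of this appendix we work on that event. Set $\lambda_*=\max\{16K^2,8\Lambda\}$ and

$$a_t=\lambda\sqrt{\beta_t},\qquad\eta_t=\frac{a_t}{\lambda^2},\qquad Q_t=p_t^2+\frac{\|v_t\|^2}{\lambda},\qquad W_t=V(z_t)+\frac{a_t}4.$$

Also put $q_t=\|s_t\|^2+\|v_t\|^2/\lambda^2$, so that $q_t\le Q_t$ and $\|z_{t+1}-z_t\|^2=\eta_t^2q_t$. Since $\eta_t\le1/\lambda$, the iterates stay feasible.

**Lemma 4.** *If $\lambda\ge\lambda_*$, then $W_{t+1}\le W_t-\eta_t(Q_t+a_t^2)/32$ for $t\le T$. In particular, $0\le W_t\le\Delta$ for $t\le T+1$.*

*Proof.* We omit the index $t$. By (8) and (6),

$$\langle\nabla_xV,v\rangle\ge\tfrac12\|v\|^2-K^2(p^2+\|e\|^2),\qquad\langle\nabla_yf,s\rangle\ge\tfrac12p^2-\tfrac12\|e\|^2.$$

Since $\nabla_yV=-\nabla_yf$ and $\nabla V$ is $K$-Lipschitz,

$$V(z_{t+1})-V(z_t)\le-\frac{\eta Q}2+\frac{\eta K^2}{\lambda}(p^2+\|e\|^2)+\frac{\eta\|e\|^2}2+\frac{K\eta^2Q}2\le-\frac{\eta Q}4+\eta\|e\|^2.$$

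Lemma 3 gives $\|e\|\le a/8$. Recursion (3) gives

$$a_{t+1}\le a\sqrt{1-\beta/2+q/\lambda^2}\le a-\eta a^2/4+\eta Q/2.$$

Therefore $W_{t+1}-W_t\le-\eta Q/8-3\eta a^2/64$. Finally, $W_1=V(z_1)+1/4\le\Delta$. ∎

**Lemma 5.** *If $\lambda\ge\lambda_*$, then $\sum_{t\le T}(\|v_t\|^2+\|s_t\|^2+\beta_t)\le100\lambda^5R(T)$.*

*Proof.* Let $b_t=(Q_t+a_t^2)^{1/2}$. By Lemma 4, $W_t-W_{t+1}\ge\eta_ta_tb_t/32=\beta_tb_t/32$. The intervals

$$I_t=[\,W_t-\beta_tb_t/32,\ W_t\,]$$

therefore lie in $[0,\Delta]$ and have disjoint interiors.

Lemma 4 also gives $\Phi(x_t)\le\Delta$ and $h(z_t)\le\Delta$. By (8),

$$\|\nabla\Phi(x_t)\|\le(\sqrt\lambda+2K)b_t,\qquad h(z_t)\le\sqrt{\Delta h(z_t)}\le2K^2b_t.$$

Since $W_t-\Phi(x_t)=h(z_t)+a_t/4$, every $c\in I_t$ satisfies

$$m^+(c)\le(\sqrt\lambda+2K+2K^2+1)b_t\le\lambda b_t.$$

If $a_t\ge\epsilon$, then $I_t$ contributes at least $\beta_t/(32\lambda)$ to $\ell^+(\epsilon)$. If $a_t<\epsilon$, then $\beta_t\le\epsilon^2$. Optimizing over $\epsilon$ gives

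$$\sum_{t\le T}\beta_t\le32\lambda R(T).\tag{12}$$

Next, $a_{t+1}\le4\Delta<\lambda$, so the cap in (3) is never active. With $u_t=q_t/\lambda^2$,

$$\log\frac{\beta_{t+1}}{\beta_t}\ge\log\big((1-\beta_t/2)(1+u_t)\big)\ge-\beta_t+\tfrac12\min\{u_t,1\}.$$

Summing and using (12) and $\beta_1=\lambda^{-2}$ gives $\sum_{t\le T}\min\{u_t,1\}\le68\lambda R(T)$.

By definition, $\|(v_t,s_t)\|^2\le\lambda^4u_t$. By (6) and (7), also $\|(v_t,s_t)\|\le K\sqrt\Delta+\Delta/2\le\lambda^2$. Hence $\|(v_t,s_t)\|^2\le\lambda^4\min\{u_t,1\}$. Summing this and adding (12) proves the lemma. ∎

### B.2 Proof of Theorem 1

By Lemma 5, a run with $\lambda\ge\max\{\lambda_*,(100R(T))^{\delta/5}\}$ passes the test in step 2 at all of its first $T$ steps. The largest $\lambda$ used within $T$ iterations therefore satisfies

$$\lambda_{\max}^r\le2^r\big(\lambda_*^r+(100R(T))^{1+\delta}\big).\tag{13}$$

Consider any run, including one with $\lambda<\lambda_*$. Let $N$ be its last index within the horizon. The test was passed at every $t<N$, so (6) and Lemma 3 give

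$$\sum_{t<N}\rho(z_t)^2\le2\sum_{t<N}\big(\|(v_t,s_t)\|^2+\Lambda^2\beta_t\big)\le2\Lambda^2\lambda^r.$$

If $N\ge2$, then $\rho(z_N)\le\rho(z_{N-1})+K\|(v_{N-1},s_{N-1})\|$, and so $\rho(z_N)^2\lesssim\Lambda^2\lambda^r$. The initial batch contributes at most $\lambda^2\rho(z_1)^2\le\lambda^2K^3$.

Each run thus contributes $\lesssim K\Lambda^2\lambda^r$. These bounds form a geometric series with sum $\lesssim K\Lambda^2\lambda_{\max}^r$. Substituting (13) and $\Lambda^2\lesssim K^2\Gamma$ proves the theorem. ∎

## C Analysis of Theorem 2

Fix $\lambda\ge5000K^3$. We regard all trials as run on independent samples, whether or not the search reaches them.

### C.1 Intermediate Lemmas of Theorem 2

Every step of a trial has length at most $1/n$. A dual step is feasible because $np>n\tau\ge1$. The increments of the estimation error are orthogonal, so within a block

$$\mathbb E[\|e_t\|^2\mid\text{earlier blocks}]\le(\sigma^2+L^2)/n\le K^2/n.$$

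Let $\bar e$ be the average of $\|e_t\|$ over the trial, and let $D=(\bar e-K/\sqrt n)_+$. The block averages have conditional second moments at most $K^2/n$. Subtracting their conditional means leaves martingale differences. Hence

$$\mathbb E\bar e\le K/\sqrt n,\qquad\mathbb ED^2\le K^2/(nu).\tag{14}$$

**Lemma 6.** *If $u\ge2304K^2(1+\ell(\lambda\tau))$, then Trial$(\lambda,n,u)$ fails with probability at most $1/8$.*

*Proof.* Define

$$U(c)=\int_0^c\frac{dc'}{\max\{m(c'),\lambda\tau\}},\qquad H=\sqrt{h+\tau^2}-\tau,\qquad\Psi=U(\Phi)+\frac H{6K}.$$

Then $\Psi\ge0$ and $\Psi(z_1)\le1+\ell(\lambda\tau)$. Call a step *good* if $\|e\|\le\tau/4$.

*Primal steps.* Here $p\le\tau$ and $\|v\|>\lambda\tau$. By (8) and $1/n\le\tau$, we have $\|\nabla\Phi-v\|\le K(2\tau+\|e\|)$ along the whole step.

For a good step, this is at most $\|v\|/2$. Then $\Phi$ falls by at least $\|v\|/(2n)$, and every level crossed has $m\le3\|v\|/2$. So $U(\Phi)$ falls by at least $1/(3n)$.

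For any other primal step, $\Phi$ rises by at most $9K\|e\|/n$. So $U(\Phi)$ rises by at most $\|e\|/(n\tau)$. In both cases, (7) shows that $H$ rises by at most $K/n$.

*Dual steps.* Here $p>\tau$ and $\Phi$ is unchanged. By smoothness and (6), $h$ falls by at least

$$\frac{p-\|e\|}n-\frac K{2n^2}\ge\frac{p-\|e\|-\tau/4}n.$$

For a good step, this is at least $p/(2n)$, while (8) gives $\sqrt{h+\tau^2}\le3Kp$. So $H$ falls by at least $1/(12Kn)$. For any other dual step, $H$ rises by at most $\|e\|/(2n\tau)$.

In all four cases, a move changes $\Psi$ by at most

$$\frac1n\Big(-\frac1{72K^2}+\frac{2\|e\|}\tau\Big).$$

Rests leave $\Psi$ unchanged. The fraction of steps that are moves is therefore at most $72K^2(\Psi(z_1)/u+2\bar e/\tau)$. By (14), its expectation is at most

$$72K^2\Big(\frac{1+\ell(\lambda\tau)}u+\frac{2K}\lambda\Big)\le\frac1{16}.$$

Markov's inequality finishes the proof. ∎

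**Lemma 7.** *If $\epsilon\le1$ and $B\ge K^2\lambda^4(1+\ell(\epsilon))/\epsilon^2$, then the output of Search$(\lambda,B)$ has $\mathbb E\rho\lesssim\epsilon$.*

*Proof.* At level $i$ we have $\lambda\tau=\epsilon_i:=\lambda^22^{-i}$. Let $c_i$ be the number of samples that this level needs. A trial uses at most $2nu$ samples. Beyond the threshold of Lemma 6, each further trial doubles this cost and fails independently with probability at most $1/8$. Hence

$$(\mathbb Ec_i^2)^{1/2}\lesssim K^24^i(1+\ell(\epsilon_i)).\tag{15}$$

Let $\bar\rho_i$ be the mean of $\rho$ over the rests of the first successful trial at level $i$. At a rest, $\rho\le2\epsilon_i+\|e\|$. Rests make up at least half of that trial, so

$$\bar\rho_i\le3\epsilon_i+2\max_uD_u,$$

where $D_u$ is the variable $D$ of the trial with $u$ blocks. Summing (14) over $u=1,2,4,\dots$ gives $(\mathbb E\bar\rho_i^2)^{1/2}\lesssim\epsilon_i$. This also holds for $\bar\rho_{-1}:=\rho(z_1)$, by (7).

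Let $k$ be the largest index with $\epsilon_k\ge\epsilon$. Let $I$ be the last completed level, with $I=-1$ if there is none. For $i<k$, the event $I=i$ implies $c_0+\dots+c_{i+1}>B$. Since $B\ge K^24^k(1+\ell(\epsilon))$ and $\ell$ is nonincreasing, (15) and Markov's inequality give $\mathbb P(I=i)\lesssim16^{i-k}$. By Cauchy-Schwarz,

$$\mathbb E\rho=\sum_{i\ge-1}\mathbb E[\bar\rho_i\mathbf 1_{I=i}]\lesssim\sum_{i\ge k}\epsilon_i+\sum_{-1\le i<k}\epsilon_i4^{i-k}\lesssim\epsilon_k<2\epsilon.\qquad∎$$

### C.2 Proof of Theorem 2

The searches and comparisons use at most $2\sum_jB_j\le T$ samples. Let $j^*$ be the first index with $\lambda=2^{j^*}\ge5000K^3$. Suppose that

$$T\ge4K^2\lambda^5(1+\ell(\epsilon))/\epsilon^2.$$

Then $j^*\le J$ and Lemma 7 applies, so candidate $j^*$ has $\mathbb E\rho\lesssim\epsilon$.

By (6), the winner of comparison $j$ has residual at most the smaller of the two residuals plus the two estimation errors. Each error has mean at most $\sigma/\sqrt{B_j}$. Only the comparisons $j\le j^*$ can worsen the guarantee given by candidate $j^*$. Therefore

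$$\mathbb E\rho(\hat z)\lesssim\epsilon+\sigma j^*/\sqrt{B_{j^*}}\lesssim\epsilon.$$

To remove the absolute constant $A\ge1$ in this bound, replace $\epsilon$ by $\epsilon/A$ and use $\ell(\epsilon/A)\le A\ell(\epsilon)$. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 1

By Fubini's theorem, for $\epsilon\le1$,

$$\ell^+(\epsilon)\le\Delta+\int_\epsilon^1\big|\{c\in[0,\Delta]:m^+(c)<\alpha\}\big|\,\frac{d\alpha}{\alpha^2}.\tag{16}$$

The set in the integrand lies within distance $\alpha$ of

$$A(\alpha)=\{\Phi(x):x\in S,\ \|\nabla\Phi(x)\|\le\alpha\}.$$

By quadratic growth, each $x$ in a bounded set has a maximizer $y^*$ within a bounded distance of $y_1$.

(a) In the definable case, $\Phi$ is definable. In the analytic case, the maximum can be restricted to a compact set, so $\Phi$ is definable on a ball containing $S$ in its interior, in the structure of restricted analytic functions.

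Lemma 2, applied to $(\Phi,S)$, gives $\ell\le M$. It also covers $A(\alpha)$ by $M$ intervals of length $M\alpha$. Then (16) gives $\ell^+(\epsilon)\le\Delta+M(M+2)\log(1/\epsilon)$, and hence $R(T)=O(\log T)$. Uniformity over families is part of Lemma 2.

(b) We have $f(x,y^*)=\Phi(x)$ and $\nabla f(x,y^*)=(\nabla\Phi(x),0)$. So every value in $A(\alpha)$ is taken by $f$ at a point of a fixed cube where $\|\nabla f\|\le\alpha$.

Cover this cube by $O(\nu^{-d})$ cubes of side $\nu=\alpha^{1/k}$. On each one, the Taylor polynomial of degree $k-1$ approximates $f$ within $O(\nu^k)$ and $\nabla f$ within $O(\nu^{k-1})$. After rescaling to the unit cube, that polynomial has gradient $O(\nu^k)=O(\alpha)$ at the points in question.

Apply Lemma 2 to the family of all polynomials of degree less than $k$ on the unit cube. It shows that $A(\alpha)$ is covered by $O(\alpha^{-d/k})$ intervals of length $O(\alpha)$. By (16), $\ell^+(\epsilon)=O(\epsilon^{-d/k})$, and both claims follow.

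(c) Since $S$ is compact, $m$ vanishes on $[0,\Delta]$ only at critical values. Dominated convergence gives

$$\epsilon\,\ell(\epsilon)=\int_0^{\Phi(x_1)}\min\{1,\epsilon/m(c)\}\,dc\to0.\qquad∎$$

### D.2 Proof of Theorem 3

(a) Take $f(x,y;\xi)=x^2/2-\xi x-y^2/2$, where $\xi\in\{-1,1\}$ has mean $4\epsilon$ or $-4\epsilon$. Then $\rho\ge|x-\mathbb E\xi|$. If $\mathbb E\rho\le\epsilon$ in both cases, the sign of the output $x$ identifies the mean with probability at least $3/4$. The two laws have Kullback-Leibler divergence $O(\epsilon^2)$, so Pinsker's inequality forces $\Omega(\epsilon^{-2})$ samples.

(b), (c) Arjevani et al. (2023, Theorem 3) consider minimization with unit smoothness, unit variance and initial gap at most $\Delta_0$, for $\epsilon\le c'\sqrt{\Delta_0}$. They prove that $\Omega(\Delta_0\epsilon^{-3})$ samples are needed under mean-squared smoothness, and $\Omega(\Delta_0\epsilon^{-4})$ without it.

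Take $\Delta_0=\ell_0\epsilon$, which is admissible for small $\epsilon$. For their instances $F$, put $f(x,y)=F(x)-\inf F-y^2/2$ and $y_1=0$. Then $\rho\ge\|\nabla F\|$, $\Delta\le2$ and $\ell(\epsilon)\le\Delta_0/\epsilon=\ell_0$. ∎

### D.3 Proof of Proposition 1

In this proof, $\beta_t$, $\eta_t$ and $\alpha_t$ are the quantities of AdaFM. It uses the estimator (4), starting from one sample, with

$$\beta_{t+1}=t^{-2/3},\qquad\alpha_t=\sum_{i\le t}i^{2/3}w_i^2,\qquad\eta_t=\alpha_t^{-1/3+\delta},\qquad y_{t+1}=\mathcal P_{\mathcal Y}(y_t+\eta_tw_t).$$

On the test function, $w_t=e_t-y_t$, where $e_1=\xi_1$ and $e_{t+1}=(1-\beta_{t+1})e_t+\beta_{t+1}\xi_{t+1}$. Thus $|e_t|\le1$ and $\alpha_1=1$, so $\eta_t$ is nonincreasing and at most one. The point $y_t+\eta_tw_t$ is a convex combination of $y_t$ and $e_t$, so the projection is inactive. Hence

$$|w_{t+1}|\le(1-\eta_t)|w_t|+2t^{-2/3}.$$

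Since $|w_t|\le2$, we have $\alpha_t\le4t^{5/3}$ and $\eta_t\gtrsim t^{-5/9}$. Unrolling the recursion from $\lceil t/2\rceil$ gives

$$|w_t|\lesssim t^{-2/3}\alpha_t^{1/3-\delta}.$$

Substituting this into the definition of $\alpha_t$ gives $\alpha_t\lesssim t^{1/3}\alpha_t^{2/3}$. So $\alpha_t\lesssim t$ and $|w_t|\lesssim t^{-1/3-\delta}$.

On the other hand, $e_t$ is a Rademacher sum with deterministic coefficients. For large $t$, its last $\lfloor t^{2/3}\rfloor$ coefficients are each $\gtrsim t^{-2/3}$. Khintchine's inequality gives $\mathbb E|e_t|\gtrsim t^{-1/3}$. Since $\rho(z_t)\ge|y_t|\ge|e_t|-|w_t|$, we obtain $\mathbb E\rho(z_t)=\Omega(t^{-1/3})$. Jensen's inequality gives the cumulative bound. ∎
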